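# Balanced splitting of weighted intervals in a stream: passes versus memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ weighted intervals on a line, the interval splitting problem asks for $k$ points that cut the line into segments so that the largest total weight meeting a segment is minimized. We study how many passes over an unsorted input are needed to solve it exactly with $n^{1-\gamma}$ words of memory, for fixed $0<\gamma<1$. For all sufficiently large $k$ up to $2^{\varepsilon\sqrt{\log n}}$, where $\varepsilon>0$ depends on $\gamma$, the answer is $k^{\Theta(\gamma/\log(2/\gamma))}$, with absolute constants in the exponent. The algorithm is deterministic and allows arbitrary non-negative weights. The lower bound holds for randomized algorithms, for unit weights, and for $k$ up to $n^{\varepsilon}$.

**Keywords:** Interval splitting; Streaming algorithms; Lower bounds; Pointer chasing; Temporal databases

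## 1. Introduction

Let $\mathcal I$ be a set of $n$ closed intervals of positive length on the real line, each with a non-negative weight. Any $k$ points, called *splitters*, cut the line into $k+1$ open segments. The *cost* of a segment is the total weight of the intervals that meet it. The *interval splitting* problem asks for splitters that minimize the largest cost, and $C_{opt}$ denotes this minimum. The *decision problem* asks whether a given value $c$ is *feasible*, that is, whether $c\ge C_{opt}$.

Le et al. [10] solved the unit-weight case in $O(n\log n)$ time, and Cao et al. [2] obtained the same bound for arbitrary weights. Both algorithms sort all the endpoints. However, splitters are needed mainly when the data is too large for one machine. We therefore ask what can be done by scanning the data with sublinear memory.

In our model, $n$ and $k$ are known, and the intervals are listed in an arbitrary fixed order. A *pass* reads this list once. A *word* holds an $O(\log n)$-bit integer, a coordinate, or a sum of weights. In our lower bounds, all of these have $O(\log n)$ bits.

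For unit-weight *points*, the optimal splitters are quantiles. For any fixed $\eta>0$, they can be found with $O(kn^\eta)$ words in a number of passes independent of $k$ [13]. We show that intervals behave very differently. Fix $0<\gamma<1$ and allow $n^{1-\gamma}$ words. There are constants $k_0$ and $\varepsilon>0$, depending on $\gamma$, for which the following hold.

- For $k_0\le k\le n^\varepsilon$, every randomized algorithm needs $k^{\Omega(\gamma/\log(2/\gamma))}$ passes, even for unit weights.
- For $k_0\le k\le 2^{\varepsilon\sqrt{\log n}}$, a deterministic algorithm solves the weighted problem in $k^{O(\gamma/\log(2/\gamma))}$ passes.
- For $k_0\le k\le n^\varepsilon$, we obtain $k^{O(\gamma)}$ passes. In this larger range, a factor $\log(2/\gamma)$ in the exponent remains open.

The constants in the exponents are absolute. Moreover, the exponent in the lower bound tends to $1$ as $\gamma\to1$. For unit weights and small memory, placing the splitters one at a time is thus nearly optimal.

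### 1.1. Applications and related work

Interval splitting models the distribution of a temporal or multi-version database over $k+1$ machines [2,10]. There, $k$ is typically much smaller than $n$. Our lower bound applies even to a fixed cluster: for any constants $p$ and $\gamma>0$, there is a constant $k$ for which $p$ scans and $n^{1-\gamma}$ words do not suffice.

Konrad and Kozma [9] studied the partitioning of an integer sequence that arrives in its own order, and proved that an exact one-pass algorithm needs linear memory. In their setting, a single pass solves the decision problem. Emek et al. [6] gave tight one-pass approximation bounds and multi-pass approximation algorithms for interval scheduling. Our bounds also apply to deciding whether $k+1$ disjoint intervals exist (Corollary 2).

Both interval problems amount to chasing pointers through *monotone* functions. The lower bounds for arbitrary functions [14] do not apply to them. Selection and tree pointer jumping [3,8,13] are compatible with monotonicity, but they give memory bounds of the form $n^{\Theta(1/p)}$ for $p$ passes. For interval splitting with small $k$, we know of no earlier multi-pass lower bound stronger than this. We also know of no earlier algorithm with $n^{1-\Omega(1)}$ memory and $o(k)$ passes.

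### 1.2. Our approaches

The greedy splitters form an orbit of a monotone map. We compute many backward orbits of a coarsened map and use them as fences. The true orbit can cross a fence only at a few *portals*, from which we precompute shortcuts. This resembles the use of separators for embedded planar graphs [5] and of stored jumps in path partitioning [7], and it gives the exponent $O(\gamma)$. To gain the logarithmic factor, we compute much thinner fences recursively. They have so few portals that several consecutive crossings can be guessed at once.

For the lower bound, we encode a tree of table look-ups by monotone functions. Intermediate results are erased by Bennett's method of uncomputation [1], which keeps the number of intervals small. We then combine information-theoretic direct sums [4] and round elimination [12] with a potential that accounts for work done speculatively in earlier passes.

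Section 2 sets up the notation. Sections 3 and 4 give the algorithms for the decision and optimization problems. Section 5 proves the lower bounds.

## 2. Preliminaries

Logarithms are binary, and $n$ is assumed sufficiently large. We assume that all endpoints are distinct. Ties can be removed by shrinking the intervals by distinct infinitesimal amounts: shrinking raises no cost, and neither does rounding the splitters back.

Let $N=2n+2$, and let $e_1<\dots<e_N$ be the endpoints together with $e_1=-\infty$ and $e_N=+\infty$. Let $w(i,j)$ be the cost of $(e_i,e_j)$ if $i<j$, and $0$ otherwise. For $c\ge0$, define
$$f_c(i)=\max\{j: w(i,j)\le c\}.$$
This function is non-decreasing. Some optimal solution uses only endpoints as splitters [2, Lemma 1]. By induction, the $t$-th splitter of such a solution of cost at most $c$ has index at most $f_c^t(1)$. This gives the greedy criterion of [2].

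**Observation 1.** *A value $c\ge 0$ is feasible if and only if $f_c^{k+1}(1)=N$. In that case, the finite points with indices $f_c(1),\dots,f_c^k(1)$ form a solution of cost at most $c$.*

A *map* is a non-decreasing function $f$ from $V=\{0,\dots,|V|-1\}$ to itself with $f(0)=0$. For any $|V|>N$, we regard $f_c$ as a map by letting it fix the added points. To *follow* $x$ for $\ell$ steps is to compute $x,f(x),\dots,f^\ell(x)$. The *conjugate* of $f$ is the map
$$f^*(y)=\max\bigl(\{0\}\cup\{x:f(x)<y\}\bigr).$$
A *query* asks for one value of $f_c$ or $f_c^*$, and a *round* is a set of simultaneous queries.

**Lemma 1.** *Fix $\eta>0$. A round of $b$ queries reduces to $O(1)$ batches of $O(bn^\eta)$ comparisons "$w(i,j)\le c$". The values $w(i,j)$ in a batch can be computed in $O(1)$ passes with $O(bn^{2\eta})$ words.*

**Proof.** For $1\le i,j\le N$, we have $f_c(i)\ge j$ exactly when $w(i,j)\le c$. Hence an $\lceil n^\eta\rceil$-ary search answers either kind of query in $O(1)$ steps.

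For any fixed $q$, an element of given rank can be selected in $q$ passes with $O(n^{1/q}\log^2 n)$ words [13]. We find all the required $e_i$ and $e_j$ in parallel in this way, and add up the weights in one more pass. □

Let $\rho$ divide $|V|$. The *block* of $x$ is $\bar x=\lfloor x/\rho\rfloor$. The *$\rho$-reduction* of $f$ is the following map on the $|V|/\rho$ blocks:
$$f'(u)=\lfloor f^*(\rho u)/\rho\rfloor .$$

**Lemma 2.** *(a) If $\bar x\ne f'(u)$, then $\overline{f(x)}\ge u$ if and only if $\bar x\ge f'(u)$.*

*(b) One query evaluates any map obtained from $f_c$ by a sequence of reductions.*

**Proof.** (a) If $\bar x<f'(u)$, then $0\le x<f^*(\rho u)$, so $f(x)<\rho u$. If $\bar x>f'(u)$, then $x>f^*(\rho u)$, so $f(x)\ge\rho u$.

(b) Write $f^{[\rho]}(u)=\lfloor f(\rho u)/\rho\rfloor$, so that $f'=(f^*)^{[\rho]}$. For $x\ge1$, we have $f^*(y)<x$ exactly when $y\le f(x)$. Thus $f^{**}=f$. Also, $f^{[\rho]}(u)<v$ exactly when $f(\rho u)<\rho v$, which gives $(f^{[\rho]})^*=(f^*)^{[\rho]}$. Finally, $(f^{[\rho]})^{[\sigma]}=f^{[\rho\sigma]}$. So every iterated reduction has the form $f_c^{[\sigma]}$ or $(f_c^*)^{[\sigma]}$. □

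## 3. The decision problem

By Observation 1, it suffices to follow one point for $k+1$ steps. We do this in few rounds of at most $M$ queries each, where $M$ is chosen later.

### 3.1. Confining an orbit

A *range* is a set of consecutive integers. Let $f$ be a map on $V$ with $\rho$-reduction $f'$. Let $Z\subseteq V$ and $Z'=\{\bar x:x\in Z\}$. Let $S\subseteq Z'$ be a set of *seeds* that contains the first element of every maximal range of $Z'$. The *cell* of a seed $v$ consists of those $x\in Z$ for which $v$ is the largest seed not exceeding $\bar x$. The cells partition $Z$.

**Lemma 3.** *Suppose that the $f'$-orbit of every seed is known for $\ell$ steps, or up to its first element outside $Z'$. Without further queries, we can compute a set $Y$ of at most $(\ell+1)\rho|S|$ portals. For any $x\in V$, we can also compute a set $Y(x)\subseteq Y$ of at most $\ell\rho$ portals and a union $Z(x)$ of at most $\ell$ cells. Writing $x_t=f^t(x)$, there is a $\tau\le\ell$ such that*

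1. *$x_t\in Z(x)$ for all $t<\tau$, and*
2. *$\tau=\ell$, or $x_\tau\notin Z$, or $x_\tau\in Y(x)$.*

**Proof.** For $u\in Z'$, let $g(u)$ be the smallest element of $Z'\cup\{\infty\}$ that is at least $f'(u)$, and let $g(\infty)=\infty$. If $g(u)\neq f'(u)$, then $g(u)$ is a seed or $\infty$. By concatenating known orbits, we therefore know $g^j(v)$ for all $v\in S$ and $j\le\ell$.

Suppose that $y\in Z$, $u\in Z'$ and $\bar y\ne g(u)$. Since $\bar y\in Z'$, we also have $\bar y\ne f'(u)$, and Lemma 2(a) gives
$$\overline{f(y)}\ge u\iff \bar y\ge g(u). \tag{1}$$
This equivalence also holds for $u=\infty$, where both sides are false.

Let $S_t=\{g^j(v):v\in S,\ 0\le j\le\ell-t\}$. Then $S\subseteq S_t$ and $g(S_{t+1})\subseteq S_t$. Let $Y$ consist of the points whose blocks lie in $S_0$. Let $\tau$ be the first $t$ such that $t=\ell$, or $x_t\notin Z$, or $\bar x_t\in S_t$. Induction on $t$ using (1) shows that, for $t\le\tau$ and $u\in S_t$,
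$$\bar x_t\ge u\iff \bar x\ge g^t(u). \tag{2}$$
The right-hand side of (2) is known for all $t\le\ell$ and $u\in S_t$.

For each $t<\ell$, add to $Z(x)$ the cell of the largest seed $v$ with $g^t(v)\le\bar x$. Also add to $Y(x)$ the points of the largest block $u\in S_t$ with $g^t(u)\le\bar x$. If there is no such element, add nothing.

By (2), the cell chosen at a time $t<\tau$ contains $x_t$. If $\tau<\ell$ and $x_\tau\in Z$, then $\bar x_\tau\in S_\tau$, and by (2) it is the block chosen at time $\tau$. □

**Lemma 4.** *Let $\rho\ge2(\ell+1)$. Let $P$, $M$, $b$ and $|V|$ be powers of $\rho$ with $P\ge\rho^2$, $M\le|V|\le MP$ and $b\le M/P^2$. Let $f$ be a map on $V$ that is $f_c$ or an iterated reduction of it. After one round, we can name a set $Y$ of at most $bP^3$ points with the following property. Once all points of $Y$ have been followed for $\ell$ steps and the results stored, any $b$ points can be followed for $\ell$ steps in one round.*

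**Proof.** Query the entire $P$-reduction of $f$, which has at most $M$ values. Apply Lemma 3 with block size $P$ and $Z=V$. Space the seeds so that each cell has $M/(b\rho)$ points, which is a multiple of $P$. There are at most $b\rho P$ seeds, so $|Y|\le(\ell+1)b\rho P^2\le bP^3$.

Given $b$ points $x$, query $f$ on all the sets $Z(x)$. These contain at most $b\ell M/(b\rho)\le M$ points. We learn each orbit up to $x_\tau$. If $\tau<\ell$, then $x_\tau\in Y$, and the rest of the orbit is stored. □

### 3.2. The algorithms

Fix an integer $m\ge2$. In the rest of this section, constants may depend on $m$.

**The first algorithm.** Assume that $k\le n^\varepsilon$ for a small $\varepsilon>0$. Set
$$h=\lceil(k+1)^{1/m}\rceil,\quad \rho=\lceil (N+1)^{1/(6m+2)}\rceil,\quad P=\rho^2,\quad M=P^{3m},\quad |V|=MP.$$
Then $\rho\ge2(h^m+1)$ and $M=O(n^{1-1/(3m+1)})$.

We maintain the invariant that, after stage $j$, any $M/P^{3j}$ points can be followed for $h^j$ steps in one round. This is trivial for $j=0$. In stage $j+1$, we apply Lemma 4 with $\ell=h^{j+1}$ and $b=M/P^{3j+3}$. Since $|Y|\le M/P^{3j}$, the invariant lets us follow $Y$ for $\ell$ steps in $h$ rounds. After stage $m$, we can follow one point for $k+1$ steps. The total is $O(k^{1/m})$ rounds.

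**The second algorithm.** Assume that $2\le k\le2^{\varepsilon\sqrt{\log n}}$. Set
$$\Lambda=\lceil\log_m(k+1)\rceil,\qquad a=\lceil\Lambda/m\rceil,\qquad \Phi=ma,$$
$$\rho=\bigl\lceil (N+1)^{1/((26m+1)\Phi)}\bigr\rceil,\qquad P=\rho^\Phi,\qquad M=P^{26m}.$$
Since $\Phi=O(\log k)$, a small enough $\varepsilon$ ensures that $\rho\ge2(m^\Lambda+1)$. Also, $MP>N$ and $M\le k^{O(1)}n^{1-1/(26m+1)}$.

Let $F_\Phi$ be $f_c$ on $MP$ points, and let $F_{\varphi-1}$ be the $\rho$-reduction of $F_\varphi$. The domain $V_\varphi$ of $F_\varphi$ has $M\rho^\varphi$ points. Below, we always have $0\le\varphi\le\Phi$ and $0\le\lambda\le\Lambda$.

For $0\le j\le2m$, let $b_j=M/P^{13j}$. We call stage $j$ *complete* if, whenever $\varphi+\lambda\le ja$, any $b_j$ points can be followed for $m^\lambda$ steps of $F_\varphi$ in one round. Stage $0$ is complete from the start. The next lemma is proved in Section 3.3.

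**Lemma 5.** *If stage $j<2m$ is complete and $\varphi+\lambda\le(j+1)a$, then any $b_j/P^{10}$ points can be followed for $m^\lambda$ steps of $F_\varphi$ in at most $9^a$ rounds, using $k^{O(1)}M$ words.*

To complete stage $j+1$, consider each pair with $\varphi+\lambda\le(j+1)a$. Apply Lemma 4 to $F_\varphi$ with $\ell=m^\lambda$ and $b=b_{j+1}$. Then $|Y|\le b_{j+1}P^3=b_j/P^{10}$, so Lemma 5 lets us follow all of $Y$.

Since $b_{2m}=1$ and $2ma\ge\Phi+\Lambda$, stage $2m$ lets us follow one point for $k+1$ steps of $f_c$. The number of rounds is $O(9^a\log^2k)$. As $a\le(\log_m k)/m+2$, this is $O(k^{4/(m\log m)})$.

Both algorithms store $k^{O(1)}M$ words. Applying Lemma 1 with $\eta$ and $\varepsilon$ small enough gives the following result.

**Theorem 1.** *For every integer $m\ge2$ there is an $\varepsilon>0$ such that the decision problem can be solved deterministically*

*(a) in $O(k^{1/m})$ passes with $O(n^{1-1/(4m)})$ words, if $k\le n^\varepsilon$;*

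*(b) in $O(k^{4/(m\log m)})$ passes with $O(n^{1-1/(27m)})$ words, if $2\le k\le2^{\varepsilon\sqrt{\log n}}$.*

### 3.3. Proving Lemma 5

A *task* $(\varphi,\lambda,X,Z)$, with $X,Z\subseteq V_\varphi$, asks us to follow each point of $X$ under $F_\varphi$ for $m^\lambda$ steps, or up to its first point outside $Z$. The task *has bounds* $(b,z)$ if $|X|\le b$, $|Z|\le z$, and $Z$ is a union of at most $b$ ranges. Our initial task has $Z=V_\varphi$ and bounds $(b_j/P^{10},MP)$.

Call a task *terminal* if $\varphi+\lambda\le ja$, or $z\le M$, or $\varphi=0$, or $\lambda=0$. We will reduce every other task to three subtasks, each with $b$ multiplied by $\rho^{5m}$. In two of them, $\varphi+\lambda$ drops by one and $z$ is unchanged. In the third, $\varphi$ and $\lambda$ are unchanged and $z$ is divided by $\rho^m$.

Since $\rho^{ma}=P$, the recursion has depth at most $2a$. It therefore has at most $9^a$ terminal tasks, and every task has
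$$b\le \rho^{10ma}\,b_j/P^{10}=b_j\le M.$$
A terminal task takes one round. If $\varphi+\lambda\le ja$, we use stage $j$. If $z\le M$ or $\varphi=0$, we query all of $Z$. If $\lambda=0$, we query $X$.

Now consider a non-terminal task, and let $\ell=m^\lambda$. We have $b\rho^{5m}\le M<z$, so $q=z/(b\rho^{3m+1})$ is an integer with $q\ge\rho$. As seeds, take the blocks of every $q$-th point of $Z$ and of the first point of each maximal range of $Z$. Then $|S|\le2b\rho^{3m+1}$, and each cell has at most $q+\rho\le2q$ points.

1. *Fences.* Solve $(\varphi-1,\lambda,S,Z')$, which has bounds $(b\rho^{5m},z)$. Lemma 3 now supplies $Y$, $Y(x)$ and $Z(x)$, with $|Y|\le b\rho^{3m+3}\le b\rho^{5m}$.

2. *Shortcuts.* Solve $(\varphi,\lambda-1,Y,Z)$, which also has bounds $(b\rho^{5m},z)$. Let $\mathrm{end}(y)$ be the last point reached from $y\in Y$.

3. *Guessing the crossings.* Let $X_0=X$ and $X_{i+1}=\{\mathrm{end}(y):x\in X_i,\ y\in Y(x)\}$. Put
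$$\hat X=X_0\cup\dots\cup X_{m-1},\qquad \hat Z=\bigcup_{x\in\hat X}Z(x),$$
and solve $(\varphi,\lambda,\hat X,\hat Z)$.

In step 3, $|\hat X|\le b(\ell\rho)^m\le b\rho^{2m}$. Hence
$$|\hat Z|\le 2q\ell\, b\rho^{2m}\le qb\rho^{2m+1}=z/\rho^m .$$
Moreover, $\hat Z$ is the intersection of $Z$ with a union of at most $b\rho^{2m+1}$ ranges, so it consists of at most $b+b\rho^{2m+1}$ ranges. The third subtask thus has bounds $(b\rho^{5m},z/\rho^m)$.

It remains to check that the three answers solve the task. Let $x\in X_i$ with $i<m$. By Lemma 3, step 3 gives the orbit of $x$ up to $x_\tau$. Either this part already has $\ell$ steps or leaves $Z$, or $x_\tau\in Y(x)$. In the latter case, step 2 extends it until it leaves $Z$, or by $\ell/m$ steps to a point of $X_{i+1}$. Starting in $X_0$, at most $m$ repetitions give the required orbit.

Each of the $O(\log k)$ tasks on the recursion stack stores $O(M)$ ranges and $O(M)$ orbits of length $O(k)$. This proves Lemma 5. □

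## 4. The optimization problem

With arbitrary weights, we cannot search for $C_{opt}$ in a small set of integers. We use Megiddo's parametric search [11] instead.

Assume that some weight is positive, so that $C_{opt}>0$. Let $c^-$ be the largest value of $w$ below $C_{opt}$, and let $x_t=f_{c^-}^t(1)$. Since $c^-$ is infeasible, $x_{k+1}<N$.

**Lemma 6.** $C_{opt}=\min_{0\le t\le k}w(x_t,x_{t+1}+1)$.

**Proof.** Every term exceeds $c^-$, and so is at least $C_{opt}$. If every term exceeded $C_{opt}$, then $f_{C_{opt}}(x_t)=x_{t+1}$ for all $t\le k$. By Observation 1, $C_{opt}$ would be infeasible. □

We run a decision algorithm on the unknown value $c^-$. By Lemma 1, it uses $c^-$ only in batches of comparisons "$w(i,j)\le c^-$". Such a comparison holds exactly when $w(i,j)$ is infeasible.

To resolve a batch, we compute and sort its values. We then locate the smallest feasible one by an $\lceil n^\eta\rceil$-ary search. This takes $O(1)$ steps, each of which runs $O(n^\eta)$ copies of the decision algorithm in parallel.

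The simulation yields $x_0,\dots,x_{k+1}$, and Lemma 6 yields $C_{opt}$. One more run, with $c=C_{opt}$, gives optimal splitters. Up to a constant factor, the number of passes is squared. The memory is $k^{O(1)}Mn^{3\eta}$, so small choices of $\eta$ and $\varepsilon$ give the following theorem.

**Theorem 2.** *For every integer $m\ge2$ there is an $\varepsilon>0$ such that optimal splitters for non-negative weights can be found deterministically*

*(a) in $O(k^{2/m})$ passes with $O(n^{1-1/(4m)})$ words, if $k\le n^\varepsilon$;*

*(b) in $O(k^{8/(m\log m)})$ passes with $O(n^{1-1/(27m)})$ words, if $2\le k\le2^{\varepsilon\sqrt{\log n}}$.*

The same method applies to the plain greedy algorithm, which makes $k+1$ rounds of one query each. It gives $O(k^2)$ passes with $O(kn^{3\eta})$ words. For unit weights, a multiway search over $\{1,\dots,n\}$ reduces this to $O(k)$ passes.

## 5. The lower bounds

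### 5.1. Encoding a tree of look-ups

Let $Q\ge2$ be even, and write $[Q]=\{0,\dots,Q-1\}$. A *tree* $T$ is either a leaf or an ordered pair $(L,R)$ of trees. We define its inputs and their values recursively.

- An input for a leaf is a symbol of $[Q]$, which is also its value.
- An input $X$ for $(L,R)$ consists of an input $X_L$ for $L$ and $Q$ inputs $Y^0,\dots,Y^{Q-1}$ for $R$. Its value is $\mathrm{val}(X)=\mathrm{val}(Y^A)$, where $A=\mathrm{val}(X_L)$.

If the path to a subtree has $r$ right edges, then $X$ contains one input $X_u$ for this subtree for each $u\in[Q]^r$. For a leaf, we call this array of symbols its *table*.

Let $|T|$ be the number of leaves and $\mathrm{ht}(T)$ the height. Let $\mathrm{len}(T)=1$ for a leaf, and $\mathrm{len}(L,R)=2\,\mathrm{len}(L)+\mathrm{len}(R)$. Note that $|T|\le\mathrm{len}(T)$.

**Lemma 7.** *Let $n\ge(k+4)^2$ and $W=\lceil n/(k+2)\rceil-1$. Suppose that $\mathrm{len}(T)<k$ and $Q^{\mathrm{ht}(T)+1}\le W$. An input $X$ for $T$ can be converted into $n$ unit-weight intervals, each depending on at most one table, such that $2W$ is feasible if and only if $\mathrm{val}(X)\ge Q/2$.*

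**Proof.** We first compute $\mathrm{val}(X)$ by monotone functions. Order strings of equal length lexicographically. An *insertion* for a leaf sends a string $(u,z)$ to $(u,X_u,z)$, where $X_u$ is the entry of that leaf's table. It is strictly increasing, so it has a non-decreasing left inverse, which we call a *deletion*.

Consider a subtree $T'$ reached by $r$ right edges, and any $q\ge0$. We claim that there is a sequence of $\mathrm{len}(T')$ insertions and deletions with three properties:

- It sends $(u,z)$ to $(u,\mathrm{val}(X_u),z)$ for all $u\in[Q]^r$ and $z\in[Q]^q$.
- Its reverse, with insertions and deletions exchanged, sends the latter string back to the former.
- All strings involved have length at most $r+q+\mathrm{ht}(T')+1$.

For a leaf, use one insertion. For $T'=(L,R)$, use
$$(u,z)\to(u,A,z)\to(u,A,B,z)\to(u,B,z).$$
The first arrow is the sequence for $L$. The second is the sequence for $R$ with prefix $(u,A)$, so that $B=\mathrm{val}(X_u)$. The third is the reversed sequence for $L$ with suffix $(B,z)$. All three properties follow by induction.

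Apply the claim to $T$ with $r=q=0$, and read strings as integers in base $Q$. Extend each function to $[W]$ by repeating its last value. Append the function that sends values below $Q/2$ to $0$ and all others to $W-1$, and pad with identity functions.

We obtain non-decreasing functions $g_1,\dots,g_k:[W]\to[W]$, each depending on at most one table. Let $a_0=0$ and $a_t=g_t(a_{t-1})$. Then $a_k=W-1$ if $\mathrm{val}(X)\ge Q/2$, and $a_k=0$ otherwise.

We now define the intervals. Let $g_0$ be identically zero. Interval $i\in[n]$ has left endpoint $i$. If $i=tW+j$ with $0\le t\le k$ and $j\in[W]$, its right endpoint is
$$(t+1)W+|\{a\in[W]:g_t(a)\le j\}|-\tfrac12+\tfrac{i}{4n}.$$
Otherwise, its right endpoint is $n-\frac12+\frac i{4n}$. For $0\le t\le k$ and $a\in[W]$, exactly $tW+g_t(a)$ right endpoints lie to the left of $(t+1)W+a$.

Suppose that $\nu$ right endpoints lie to the left of the current greedy splitter. The segment from it to a larger integer $y\le n$ meets $y-\nu$ intervals. For $c=2W$, the next splitter is therefore $2W+\nu$ if this is less than $n$, and $+\infty$ otherwise.

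By induction, the $t$-th splitter is $(t+1)W+a_{t-1}$ for $1\le t\le k$. Thus $2W$ is feasible exactly when $(k+2)W+a_k\ge n$. Since $1\le n-(k+2)W\le k+2<W$, this holds exactly when $a_k=W-1$. □

### 5.2. Choosing the tree

Fix $\beta$ with $1<\beta\le Q$, and let $\alpha=\log_Q\beta$. Define $\Delta(T)=1$ for a leaf, and
$$\Delta(L,R)=\Delta(R)+(1-1/\beta)\,\Delta(L).$$

**Lemma 8.** *Suppose that $\Delta(L)\le\Delta(R)$ for every subtree $(L,R)$ of $T$. If a randomized algorithm with $s$ bits of memory reads the tables from right to left in each of $p$ passes, and decides whether $\mathrm{val}(X)\ge Q/2$ with probability at least $2/3$, then*
$$p\,(32|T|^3s)^\alpha>\Delta(T).$$
*This holds even if the memory is restricted only between tables.*

We postpone the proof to Section 5.3. List the intervals of Lemma 7 by their tables, from right to left, with the fixed intervals first. Then Lemma 8 applies to any algorithm for the decision problem.

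**Theorem 3.** *For every integer $m\ge5$ there are $k_0$ and $\varepsilon>0$ such that the following holds for $k_0\le k\le n^\varepsilon$. A randomized algorithm that solves the unit-weight decision problem with probability at least $2/3$ needs*

*(a) at least $k^{1/(2m\ln(6m))}$ passes if it uses $O(n^{1-4/m})$ words;*

*(b) $\Omega(k^{1-3/\log(2m)})$ passes if it uses $O(n^{1/(2m)})$ words.*

**Proof.** In both parts, $W\ge n/(2k)$, and $s$ denotes the memory in bits.

(a) Let $T_{d,j}$ be a leaf if $d=0$ or $j=0$, and let $T_{d,j}=(T_{d-1,j-1},T_{d-1,j})$ otherwise. Take $\beta=m/(m-1)$. The height is at most $d$, and Pascal's rule gives
$$\mathrm{len}(T_{d,j})=\sum_{i\le j}\binom di2^i,\qquad \Delta(T_{d,j})=\sum_{i\le j}\binom di m^{-i}.$$
In particular, the condition on $\Delta$ in Lemma 8 holds.

Choose $j=\lfloor\ln k/\ln(6m)\rfloor$ and $d=mj$. Then $\mathrm{len}(T_{d,j})\le(2em)^j<k$. The binomial distribution with parameters $d$ and $1/m$ has its mode at $j$. Hence
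$$\Delta(T_{d,j})\ge\binom dj m^{-j}\ge\frac{\beta^{d-j}}{d+1}.$$

Let $Q$ be the largest even integer with $Q^{d+1}\le W$. Since $2^d\le k^m$, a small $\varepsilon$ ensures that $Q\ge2$, and then $Q\ge W^{1/(d+1)}/2$. For small $\varepsilon$ and large $k_0$,
$$Q^{d-2j}\ge W^{1-3/m}/k^m\ge32k^3s .$$
Thus $(32k^3s)^\alpha\le\beta^{d-2j}$. Lemma 8 gives $p>\beta^j/(d+1)\ge e^{j/m}/(d+1)$, which exceeds the stated bound for large $k$.

(b) Let $U_0$ be a leaf, and let $U_{i+1}=(U_i,(U_i,\dots(U_i,U_i)\dots))$ with $m$ copies of $U_i$. Take $\beta=2$. Then $U_j$ has height $(m-1)j$, and
$$\mathrm{len}(U_j)=(2m-1)^j,\qquad \Delta(U_j)=((m+1)/2)^j.$$
The condition on $\Delta$ again holds.

Choose $j=\lfloor\log k/\log(2m)\rfloor$, and let $Q$ be the largest even integer with $Q^{mj}\le W$. As before, $Q\ge2$ and $Q^j\ge W^{1/m}/k\ge32k^3s$. Lemma 8 gives $p>(m/4)^j=\Omega(k^{1-3/\log(2m)})$. □

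**Corollary 1.** *There are absolute constants $c_1,c_2>0$ with the following property. For every $0<\gamma<1$ there are $k_0$ and $\varepsilon>0$ such that, for $k_0\le k\le2^{\varepsilon\sqrt{\log n}}$, the number of passes needed for interval splitting with $n^{1-\gamma}$ words lies between*
$$k^{c_1\gamma/\log(2/\gamma)}\qquad\text{and}\qquad k^{c_2\gamma/\log(2/\gamma)}.$$
*For $k_0\le k\le n^\varepsilon$, the lower bound still holds, and $k^{c_2\gamma}$ passes suffice.*

**Proof.** Optimal splitters yield $C_{opt}$ with one more pass and $O(k)$ more words. So the lower bound follows from Theorem 3(a) with $m=\lceil4/\gamma\rceil$. For the upper bounds, use Theorem 2 with $m=\lfloor1/(28\gamma)\rfloor$ if $\gamma\le1/56$, and the $O(k^2)$-pass algorithm otherwise. □

**Corollary 2.** *The bounds of Corollary 1 also hold, in the same ranges of $k$, for deciding whether $n$ intervals include $k+1$ pairwise disjoint ones.*

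**Proof.** The earliest-finish greedy algorithm iterates a non-decreasing function on the ranks of the right endpoints. This function can be evaluated by one selection and two more passes, and its conjugate by multiway search. Section 3 uses no other property of $f_c$.

For the lower bound, use the functions from the proof of Lemma 7. Take the intervals $[tW+a,\ (t+1)W+g_t(a)-\frac12]$ for $1\le t\le k$ and $a\in[W]$. Add copies of $[(k+1)W,(k+2)W]$ until there are $n$ intervals.

Intervals with the same $t$ share a point. So $k+1$ disjoint intervals exist exactly when there are $u_0,\dots,u_k\in[W]$ with $u_t\ge g_t(u_{t-1})$ for all $t$ and $u_k=0$. By monotonicity, this holds exactly when $a_k=0$. The proof of Theorem 3 now applies unchanged. □

### 5.3. Proving Lemma 8

Let $X$ be a uniformly random input. Information is measured in nats.

A *protocol* is a sequence of finite-valued random messages. According to a fixed schedule, each message is either *blank* or *owned* by a leaf. Given the earlier messages, a blank message is independent of $X$, and the distribution of an owned message depends on $X$ only through the owner's table.

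After an initial blank message $\Pi_0$, the messages are grouped into $p$ passes. Within a pass, the owners appear from right to left. Let $\Pi_r$ be the history after pass $r$. The likelihood of any history factors over the tables, so **the tables remain independent given any history**.

The *bias* of a protocol is the expected total variation distance between the uniform distribution and the distribution of $\mathrm{val}(X)$ given $\Pi_p$.

**Claim.** *Let $\delta>0$ and $y_1,\dots,y_p\ge0$. If $I(X;\Pi_r\mid\Pi_{r-1})\le2\delta^2y_r^{1/\alpha}$ for every $r$, and $\sum_r y_r\le\Delta(T)$, then the bias is at most $|T|\delta$.*

The claim implies the lemma as follows. Fix the random bits of the algorithm so that it succeeds with probability at least $2/3$ on $X$. Take its memory after each table as a message. Each pass then reveals at most $|T|s$ nats. Let $\delta=1/(8|T|)$ and $y_r=(32|T|^3s)^\alpha$. If the lemma failed, the bias would be at most $1/8$. The success probability would then be at most $5/8$, a contradiction.

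We prove the claim by induction on $T$. For a leaf, $\sum y_r\le1$ and $\alpha\le1$ give $I(X;\Pi_p)\le2\delta^2$. By Pinsker's and Jensen's inequalities, the bias is at most $\delta$.

Now let $T=(L,R)$, $A=\mathrm{val}(X_L)$ and $Y=(Y^0,\dots,Y^{Q-1})$. Let $\tau$ be the first pass with $y_1+\dots+y_\tau>\Delta(L)$. If there is none, append an empty pass with $y$-value $0$, and let $\tau$ be that pass. Let $H$ be the history just before the first message of pass $\tau$ owned by a leaf of $L$. If there is no such message, let $H=\Pi_\tau$.

*Step 1: $A$ is almost uniform given $H$.* By the independence of the tables, messages owned by leaves of $R$ are blank with respect to $X_L$. Thus the first $\tau-1$ passes form a protocol for $L$, and the rest of $H$ reveals nothing more about $X_L$. Since $\sum_{r<\tau}y_r\le\Delta(L)$, the induction hypothesis gives
$$\sum_h\Pr[H=h]\sum_{j\in[Q]}\max\bigl\{0,\ \Pr[A=j\mid H=h]-1/Q\bigr\}\le|L|\delta. \tag{3}$$

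*Step 2: a protocol for $R$.* Choose $J\in[Q]$ uniformly and independently of $X$. The new protocol has input $Y^J$ and proceeds as follows.

1. Its initial message is $(\Pi_0,J,Y^{<J})$, where $Y^{<J}=(Y^0,\dots,Y^{J-1})$.
2. It runs the old protocol up to $H$.
3. With probability $\min\{1,\,Q\Pr[A=j\mid H]\}$, where $j$ is the value of $J$, it announces "continue". Otherwise it announces "stop", and all later messages are empty.
4. If it continues, it replaces $X_L$ by a fresh sample from the distribution of $X_L$ given $H$ and $A=j$. It then runs the rest of the old protocol.

We check that this is a protocol for $R$. The initial message and the announcement are blank. Given any new history, the current $X_L$ and the tables of the leaves of $R$, each with all $Q$ copies, are mutually independent. Indeed, fixing $Y^{<J}$ constrains each table separately, and conditioning on $A$ constrains only $X_L$. So the messages owned by leaves of $L$ are blank for $Y^J$. A message owned by a leaf of $R$ depends on $Y^J$ only through that leaf's table in $Y^J$.

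Let $\mu(h,j)$ be the probability that $H=h$, $J=j$ and the protocol continues. In the old protocol, $X_L$ and $Y$ are independent given $H$. Hence, conditioned on this event, the input and the later messages are distributed exactly as in the old protocol given $H=h$ and $A=j$. Moreover,
$$\mu(h,j)=\Pr[H=h]\min\bigl\{1/Q,\ \Pr[A=j\mid H=h]\bigr\}\le\Pr[H=h,A=j]. \tag{4}$$
By (3), the differences between the two sides of this inequality sum to at most $|L|\delta$.

*Step 3: the information revealed about $Y^J$.* In a pass $r<\tau$, the chain rule shows that the new protocol reveals
$$\frac1Q\sum_j I(Y^j;\Pi_r\mid\Pi_{r-1},Y^{<j})=\frac1Q\,I(Y;\Pi_r\mid\Pi_{r-1})\le2\delta^2(y_r/\beta)^{1/\alpha},$$
where we used $Q=\beta^{1/\alpha}$. The same bound holds in pass $\tau$, with $H$ in place of $\Pi_r$. This is because the owners appear from right to left, so all messages of that pass after $H$ are blank for $Y^J$.

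In a pass $r>\tau$, the new protocol reveals
$$\sum_{h,j}\mu(h,j)\,I(Y^j;\Pi_r\mid\Pi_{r-1},Y^{<j},H=h,A=j).$$
The terms are non-negative, and $\Pi_{r-1}$ determines $H$. By (4), the sum is at most $I(Y^A;\Pi_r\mid\Pi_{r-1},A,Y^{<A})$. Since $(A,Y^{<A},Y^A)$ is a function of $X$, the chain rule bounds this by $I(X;\Pi_r\mid\Pi_{r-1})$.

For the new protocol, we may therefore use $y'_r=y_r/\beta$ when $r\le\tau$, and $y'_r=y_r$ when $r>\tau$. If $y_1+\dots+y_\tau>\Delta(L)$, then
$$\sum_r y'_r\le\Delta(T)-(1-1/\beta)\Delta(L)=\Delta(R).$$
Otherwise, $\tau$ is the appended pass, and $\sum_r y'_r\le\Delta(L)\le\Delta(R)$. By induction, the new protocol has bias at most $|R|\delta$.

*Step 4: combining the errors.* By convexity, the bias of the old protocol does not decrease if we also reveal $A$ and $Y^{<A}$ at the end. Let $D(h,j)\in[0,1]$ be the resulting expected distance from uniform, conditioned on $H=h$ and $A=j$. By Step 2, the sum $\sum\mu(h,j)D(h,j)$ is at most the bias of the new protocol. The old bias is therefore at most
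$$\sum_{h,j}\Pr[H=h,A=j]\,D(h,j)\le|L|\delta+\sum_{h,j}\mu(h,j)D(h,j)\le|L|\delta+|R|\delta=|T|\delta .$$
This proves the claim and Lemma 8. □
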